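# Counting and Sampling Markov Equivalent Graphs with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAGs in a Markov equivalence class can be counted and sampled in polynomial time. We determine the complexity of these tasks when causal cycles are allowed. Under σ-separation, the criterion for nonlinear feedback models, both remain solvable in polynomial time for every directed graph. Under d-separation, the criterion for linear feedback models, we prove that every equivalence class is a product of independent parts. This gives polynomial-time algorithms when the in-degree and the strong components of the input are bounded. If either bound is dropped, even crude approximation is NP-hard.

## 1. Introduction

Conditional independences determine a causal graph only up to Markov equivalence. The size of the equivalence class measures the remaining uncertainty, and a uniform sampler carries this uncertainty into later analyses. For directed acyclic graphs (DAGs), Wienöbst, Bannach and Liśkiewicz (2023) solved both tasks in polynomial time with their Clique-Picking algorithm.

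That count omits every explanation of the data that involves feedback. The omission can be large. The six-vertex running example of Wienöbst et al. has 54 equivalent DAGs, but 5489 equivalent directed graphs under the criterion for nonlinear models.

With cycles there are two standard notions of equivalence. Linear models with independent errors are governed by d-separation (Spirtes, 1995; Koster, 1996). Nonlinear models, under unique solvability conditions, are governed by σ-separation (Forré and Mooij, 2017; Bongers et al., 2021). The two notions agree on DAGs.

Earlier work shows how to learn and compare such classes. For d-separation, Richardson (1996a,b) gave a discovery algorithm and a polynomial-time equivalence test, which Claassen and Mooij (2023) simplified. For σ-separation, Mooij and Claassen (2020) showed that the usual constraint-based algorithms remain sound and complete. The finer distributional equivalence classes of linear models can be traversed member by member (Lacerda et al., 2008; Ghassami et al., 2020; Dai et al., 2026). To our knowledge, neither an efficient counting algorithm nor a hardness result was known for either notion of Markov equivalence.

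**Table 1.** The complexity of computing the size of a class on $n$ vertices.

| Members counted | Input | Complexity |
|---|---|---|
| DAGs | any DAG | $O(n^4)$ operations (Wienöbst et al.) |
| digraphs, σ-separation | any digraph | $O(n^4)$ operations (Theorem 1) |
| digraphs, d-separation | bounded in-degree and strong components | polynomial (Theorem 2) |
| digraphs, d-separation | any DAG | #P-complete, inapproximable (Theorem 3) |
| digraphs, d-separation | bounded degree | inapproximable (Theorem 3) |

### Our Contributions

Let $[G]_\sigma$ and $[G]_d$ be the sets of all digraphs with the same σ-separations, respectively d-separations, as $G$.

**Theorem 1 (Main).** *For every digraph $G$ on $n$ vertices, $|[G]_\sigma|$ can be computed with $O(n^4)$ arithmetic operations on integers of $O(n^2)$ bits. An exactly uniform member of $[G]_\sigma$ can be sampled in expected polynomial time.*

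Counting DAGs rests on the fact that the undirected components of the CPDAG can be oriented independently. Under d-separation this decomposition fails, because feedback can reverse directed edges of the CPDAG. We replace it by a decomposition into *domains*, which is valid for every digraph (Theorem 18).

The cost of handling a domain depends on the *feedback width* $\mathrm{fw}(G)$, defined in Section 5. For a DAG it is the maximum in-degree. If in-degrees are at most $k$ and strong components have at most $s$ vertices, it is less than $s(k+1)$.

**Theorem 2.** *There is a computable function $\psi$ such that $|[G]_d|$ can be computed, and an exactly uniform member of $[G]_d$ sampled, in (expected) time $\psi(\mathrm{fw}(G))\cdot n^{O(1)}$.*

The treewidth of $G$ may be unbounded here, and no restriction is placed on the graphs being counted. Neither the bound on $k$ nor the bound on $s$ can be dropped.

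**Theorem 3.** *Computing $|[G]_d|$ is #P-complete, even for DAGs that are equivalent to only one other DAG. Unless NP = RP, no randomized polynomial-time algorithm approximates $|[G]_d|$*

*(a) within a factor $2^{n^{1-\varepsilon}}$, for any fixed $\varepsilon>0$, on DAGs without v-structures, or*

*(b) within a factor $2^{cn}$ on strongly connected digraphs of degree at most $d_0$, where $c>0$ and $d_0$ are absolute constants.*

*Under the same assumption, neither family admits a polynomial-time sampler within total variation distance $1/2$ of uniform.*

Section 2 fixes notation and Section 3 gives two applications. Sections 4 and 5 develop the counting algorithms, Section 6 the samplers and Section 7 the lower bounds. We conclude in Section 8. Some proofs are deferred to Section 9.

## 2. Preliminaries

Digraphs have no loops, but may contain both $u\to v$ and $v\to u$. The *family* of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. For a set $S$, let $\mathrm{pa}(S)$ be the set of vertices outside $S$ with a child in $S$. The set $\mathrm{An}(S)$ of ancestors includes $S$, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. In an undirected graph, $N(S)$ is the set of vertices outside $S$ with a neighbor in $S$.

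**d-separation.** Let $M_G(A)$ be the undirected graph joining any two vertices that lie in $\mathrm{fa}(v)$ for a common $v\in A$. The *moral graph* is $M_G(V)$. A set $Z$ d-separates $X$ from $Y$ exactly when it separates them in $M_G(\mathrm{An}(X\cup Y\cup Z))$, also in the presence of cycles (Spirtes, 1995; Koster, 1996).

**σ-separation.** List the strong components of $G$ in topological order, ordering each arbitrarily inside. For $v$ in the strong component $B$, make all earlier vertices of $B\cup\mathrm{pa}(B)$ parents of $v$. The resulting DAG is an *acyclification* of $G$. The σ-separations of $G$ are the d-separations of any acyclification (Mooij and Claassen, 2020), and the reader may take this as the definition. The construction goes back to Spirtes (1995).

**Problem 4.**
*Instance:* A digraph $G=(V,E)$ and a criterion $*\in\{\sigma,d\}$.
*Result:* The number $|[G]_*|$.

**Equivalent DAGs.** A class of equivalent DAGs is represented by its CPDAG, in which exactly the edges that occur in both directions are undirected. We use the following facts (Andersson et al., 1997).

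- The undirected components of a CPDAG are chordal induced subgraphs, and they can be ordered topologically.
- All vertices of a component $H$ have the same set $P_H$ of parents.
- The DAGs of the class arise by choosing independently for each $H$ an *acyclic moral orientation* (AMO), that is, an acyclic orientation in which every parent set is a clique.

**Chordal graphs.** A connected component $C$ of $H-X$ is *full* if $N(C)=X$. Let $\kappa(X)$ be the number of full components. The minimal separators are the sets with $\kappa(X)\ge2$. In a connected chordal graph they are cliques. Together with the maximal cliques, they form an efficiently computable collection $\mathcal K(H)$ of fewer than $2n$ sets (Blair and Peyton, 1993).

## 3. Some Applications of Our Methods

### 3.1 How Much Uncertainty Does Acyclicity Hide?

**Corollary 5.** *Let $D$ be a DAG. The proportion of DAGs in $[D]_\sigma$ is at most*
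$$\prod_H \frac{2}{2+3^{|P_H|}},$$
*where $H$ ranges over the undirected components of the CPDAG that have an edge. If there is no such component, then $[D]_\sigma=\{D\}$.*

Thus a DAG that is identified among DAGs is also identified among all digraphs. Otherwise, the share of DAGs falls exponentially with the number of unresolved components.

### 3.2 Which Causal Conclusions Survive Feedback?

**Example 6.** Let $D$ have sources $a,b$ and parent sets $\mathrm{pa}(x)=\{a,b\}$, $\mathrm{pa}(y)=\{a,b,x\}$ and $\mathrm{pa}(z)=\{x,y\}$. The only undirected edge of its CPDAG is $x-y$, so $z$ is a sink in both equivalent DAGs. However, the digraph with edges $a\to x\leftarrow b$ and $x\to z\to y\to x$ has the same d-separations. In fact $[D]_d$ has 19 members, and $z$ is a cause of $x$ and $y$ in 10 of them (see Section 5.2). ⋄

Such proportions can be computed exactly.

**Corollary 7.** *Given $G$ and vertices $u,v$, the number of members of $[G]_d$ in which $u$ is an ancestor of $v$ can be computed in time $\psi(\mathrm{fw}(G))\cdot n^{O(1)}$, for a computable $\psi$.*

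In particular, for bounded feedback width one can list all ancestral and non-ancestral relations shared by the whole class.

## 4. Clique-Picking with Feedback

This section treats σ-separation. From Wienöbst et al. (2023) we take the idea of placing a maximal clique or minimal separator first and recursing with memoization. Permutations are replaced by weighted ordered partitions. Overcounting is removed by the vertices-minus-edges identity familiar from the enumeration of trees (Otter, 1948).

### 4.1 Basics of the Algorithm

Compute the CPDAG of an acyclification of $G$ (Chickering, 1995). Fix an undirected component $H$ and put $p=|P_H|$. A *branch* is a nonempty connected set $C\subseteq V_H$ such that $N(C)$ is a clique of $H$. In particular, $V_H$ is a branch.

**Definition 8.** An *arrangement* of a branch $C$ is an ordered partition $(B_1,\dots,B_m)$ of $C$ such that every $B_i\cup Q_i$ is a clique, where
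$$Q_i=N(B_i)\setminus(B_{i+1}\cup\dots\cup B_m).$$
Its *layout* is the unordered set of pairs $(B_i,Q_i)$. The *weight* of the layout is $\prod_i w(|B_i|,p+|Q_i|)$, where
$$w(j,t)=s_j\,(2^j-1)^t$$
and $s_j$ is the number of strongly connected digraphs on $j$ labelled vertices. Let $g(C)$ be the total weight of the layouts of $C$.

The value $w(j,t)$ counts the ways to build a strong component on $j$ vertices with $t$ prescribed parents. The numbers $s_j=1,1,18,1606,\dots$ satisfy (Wright, 1971)
$$\eta_j=2^{j(j-1)}-\sum_{i=1}^{j-1}\binom ji2^{(j-1)(j-i)}\eta_i,\qquad s_j=\eta_j+\sum_{i=1}^{j-1}\binom{j-1}{i-1}s_i\,\eta_{j-i}.$$

**Lemma 9.** $|[G]_\sigma|=\prod_H g(V_H)$.

*Proof.* Let $G'\in[G]_\sigma$. All its acyclifications are represented by our CPDAG. Two vertices of one strong component can be ordered either way, so they are joined by an undirected edge. Hence each $V_H$ is a union of strong components $B_1,\dots,B_m$, which we list topologically.

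In the acyclification, the parents of a vertex of $H$ are $P_H$ and its earlier neighbors in $H$. Therefore $\mathrm{pa}(B_i)=P_H\cup Q_i$. Since $H$ is oriented morally, the family of the last vertex of $B_i$ shows that $B_i\cup Q_i$ is a clique. So $G'$ determines a layout of each $V_H$.

Conversely, choose a layout for each $H$. For each pair $(B,Q)$, choose a strongly connected digraph on $B$, and give each vertex of $P_H\cup Q$ a nonempty set of children in $B$. Concatenate the arrangements along a topological order of the undirected components. All edges between blocks then point forward, so the blocks are the strong components. The acyclification keeps the directed edges of the CPDAG and orients each $H$ morally. Hence the digraph lies in $[G]_\sigma$. The weights count these choices. ∎

**Lemma 10.** *In a layout of a branch $C$, exactly one pair $(B,Q)$ has $Q\cap C=\emptyset$, and this pair has $Q=N(C)$.*

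We call $B$ the *first block*. Every arrangement with this layout starts with it.

### 4.2 The Algorithm

The total weight of the ordered partitions of a $k$-clique with $t$ common parents is $f(t,k)$, where
$$f(t,0)=1,\qquad f(t,k)=\sum_{j=1}^k\binom kj\,w(j,t)\,f(t+j,k-j).$$

**Proposition 11.** *Let $C$ be a branch and $S=N(C)$. Then*
$$g(C)=\sum_{\substack{X\in\mathcal K(H)\\ S\subsetneq X\subseteq S\cup C}}\big(1-\kappa(X)\big)\;f\big(p+|S|,\,|X\setminus S|\big)\prod_{C'}g(C'),\tag{1}$$
*where $C'$ ranges over the components of $H-X$ contained in $C$.*

*Proof.* Let $X$ be any clique with $S\subsetneq X\subseteq S\cup C$. As $N(C)\subseteq X$, the sets $C'$ partition $C\setminus X$. They are branches, because $N(C')\subseteq X$. They include all full components of $H-X$, because a full component has a neighbor in $X\cap C$.

Call $X$ *initial* for a layout if some arrangement with this layout starts with a partition of $X\setminus S$. The layout determines the order of these blocks, since each has as its set $Q$ the union of $S$ and the preceding blocks. Every later block lies in one $C'$, and its set $Q$ depends only on the order within $C'$. Conversely, any ordered partition of $X\setminus S$ can be followed by any arrangements of the sets $C'$. So the layouts for which $X$ is initial have total weight
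$$f(p+|S|,|X\setminus S|)\prod_{C'}g(C').\tag{2}$$

Now fix a layout with first block $B_1$. Its initial cliques form a tree with root $S\cup B_1$, where the parent of any other initial clique is obtained by deleting its last block.

A child of $X$ has the form $X\cup B$, where $(B,X)$ is a pair of the layout. By Lemma 10, $B$ is then the first block of some $C'$, and $N(C')=X$. Conversely, the first block of each full component can be placed directly after $X$. So $X$ has exactly $\kappa(X)$ children. A tree has one more node than it has edges, whence
$$\sum_{X\text{ initial}}(1-\kappa(X))=1.\tag{3}$$

Multiply (3) by the weight of the layout, sum over all layouts and apply (2). A clique with $\kappa(X)=0$ is maximal, since a common neighbor would lie in a full component. A clique with $\kappa(X)\ge2$ is a minimal separator. Hence only members of $\mathcal K(H)$ contribute. ∎

*Proof of Theorem 1 (counting).* Tabulate $w$, $f$ and the components of $H-X$ for all $X\in\mathcal K(H)$. Evaluate (1) for all these components in order of size, and finally for $V_H$. There are $O(|V_H|^2)$ branches to evaluate. Each has $O(|V_H|)$ terms, and each term costs $O(|V_H|)$ operations. Lemma 9 gives the result. All values (2) count edge sets on at most $n$ vertices, so all integers have $O(n^2)$ bits. ∎

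The proof of (1) works for any weights $w$. Setting $w(j,t)=0$ for $j>s$ counts the members whose strong components have at most $s$ vertices. The case $s=1$ recovers the count of equivalent DAGs.

**Example 12.** The running example of Wienöbst et al. has maximal cliques $\{1,2,3\}$, $\{2,3,4,5\}$, $\{2,3,5,6\}$ and minimal separators $\{2,3\}$, $\{2,3,5\}$. For $k=2,3,4$ we have $f(0,k)=3,36,2416$. Moreover $g(\{4,5,6\})=2f(2,2)-f(2,1)=21$. Therefore
$$g(V_H)=36\cdot21+2416+2416-3\cdot21-36=5489.\qquad\diamond$$

## 5. A Product Formula for d-Separation

In this section $G\sim G'$ means $G'\in[G]_d$. For an undirected graph $K$, let $K\langle W\rangle$ be the graph on $W$ in which two vertices are adjacent if $K$ joins them by a path with no inner vertex in $W$. Define
$$\Gamma_G(W)=M_G(\mathrm{An}(W))\langle W\rangle .$$
Two vertices are nonadjacent in $\Gamma_G(W)$ exactly when the rest of $W$ d-separates them. Conversely, $Z$ d-separates $X$ from $Y$ exactly when $\Gamma_G(X\cup Y\cup Z)$ has no edge between $X$ and $Y$.

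So $G\sim G'$ if and only if $\Gamma_G(W)=\Gamma_{G'}(W)$ for all $W$. For ancestral $W$ we have $\Gamma_G(W)=M_G(W)$. In particular, equivalent digraphs have the same moral graph.

### 5.1 Domains

**Definition 13.** The *torso* of a strong component $S$ is the graph on $S\cup\mathrm{pa}(S)$ obtained from $M_G(S)$ by making $\mathrm{pa}(S)$ a clique. The *feedback width* $\mathrm{fw}(G)$ is the largest treewidth of a torso.

A strong component $S$ is *attached* to a strong component $T$ if $\mathrm{pa}(S)$ meets $T$ and is a clique of the torso of $T$.

If $S$ were attached to two components, each would contain a parent of the other, which is impossible. Also, $T$ precedes $S$ topologically. So attachment defines a rooted forest on the strong components. The vertex sets of its trees are the *domains* of $G$.

**Lemma 14.** *Let $R$ be a domain with root $S$, and let $P=\mathrm{pa}(S)$. Then:*

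1. *$\mathrm{pa}(R)=P$.*
2. *Every $u\in P$ has a directed path to every $r\in R$ within $\{u\}\cup R$.*
3. *The union of the torsos of the strong components in $R$ has treewidth at most $\mathrm{fw}(G)$.*

*Proof.* Add the strong components of $R$ in topological order. Each one after the root has a parent in an earlier one, and all its parents lie in an earlier torso. Also $P\cap R=\emptyset$, since $P$ strictly precedes $S$. This gives 1 and 2. Each new torso meets the union of the earlier ones in a common clique. Gluing along a clique does not raise the maximum treewidth, which gives 3. ∎

Order the domains as $R_1,\dots,R_m$ by a topological order of their roots. By Lemma 14, every set $V_j=R_1\cup\dots\cup R_j$ is ancestral, and the domains of $G[V_j]$ are $R_1,\dots,R_j$. The key fact is that every equivalent digraph respects this decomposition.

**Lemma 15.** *If $G'\sim G$, then $\mathrm{pa}_{G'}(R)=\mathrm{pa}_G(R)$ for every domain $R$ of $G$.*

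*Proof.* Let $R=R_m$ and $P=\mathrm{pa}_G(R)$. No edge of $G$ leaves $R$, so $N(R)=P$ in the common moral graph. We show that no edge of $G'$ leaves $R$. Such an edge would end in $P$, so assume $P\ne\emptyset$.

Put $A=\mathrm{An}_G(P)$, and let $T\subseteq A$ be a strong component with no child in $A\setminus T$. Then $T$ meets $P$. The root of $R$ is not attached to $T$. So either some vertex of $P$ lies outside the torso of $T$, or two vertices of $P$, not both in $\mathrm{pa}(T)$, are nonadjacent in it. In both cases there are distinct $t\in P\cap T$ and $u\in P$ that are nonadjacent in $M_G(T)$. As $t$ has no child in $A\setminus T$, they are nonadjacent in $M_G(A)=\Gamma_G(A)$.

Let $r\in R$. Take directed paths from $t$ and $u$ to $r$ as in Lemma 14, and delete $r$ from both. Their last vertices are parents of $r$, so they are equal or morally adjacent. Hence $t$ and $u$ are adjacent in $\Gamma_G(A\cup\{r\})$.

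If $r\in\mathrm{An}_{G'}(A)$, then $A$ and $A\cup\{r\}$ have the same ancestors in $G'$. The edge $tu$ of $\Gamma_{G'}(A\cup\{r\})$ would then be an edge of $\Gamma_{G'}(A)$, a contradiction. So no vertex of $R$ has a child in $P$ in $G'$.

Thus no edge of $G'$ leaves $R$, and $\mathrm{pa}_{G'}(R)=N(R)=P$. The set $V_{m-1}$ is ancestral in both graphs, so $G'[V_{m-1}]\sim G[V_{m-1}]$. Induction on $m$ completes the proof. ∎

The next lemma lets us exchange the upstream part of a graph.

**Lemma 16.** *Let $B$ be ancestral in $G$ and let $W\subseteq V$. Put $Y=\mathrm{An}(W)\setminus B$ and $U=(W\cap B)\cup\mathrm{pa}(Y)$. Then*
$$\Gamma_G(W)=\big(M_G(Y)\cup\Gamma_{G[B]}(U)\big)\langle W\rangle.\tag{4}$$
*Consequently, replacing $G[B]$ by an equivalent digraph yields a digraph equivalent to $G$.*

### 5.2 The Algorithm

**Definition 17.** Let $R$ be a domain with $P=\mathrm{pa}(R)$. Let $E_P$ be the set of edges of $M_G(\mathrm{An}(P))$ with both ends in $P$. A *wiring* $F$ of $R$ assigns to each $r\in R$ a parent set in $(R\cup P)\setminus\{r\}$. For nonempty $X\subseteq R$, put
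$$\Lambda_F(X)=M_F\big(\mathrm{An}_F(X)\cap R\big)\langle X\cup P\rangle\;\cup\;E_P .$$
Let $F_0$ be the wiring used by $G$. We call $F$ *valid* if $\Lambda_F(X)=\Lambda_{F_0}(X)$ for all nonempty $X\subseteq R$.

Validity depends on the rest of the graph only through $E_P$.

**Theorem 18.** *The members of $[G]_d$ are exactly the digraphs obtained by choosing a valid wiring for each domain of $G$ independently.*

*Proof.* By Lemma 15, every member is obtained from wirings. Let $G'$ be any digraph obtained from wirings. All $V_j$ are ancestral in it, so $G'\sim G$ if and only if $G'[V_j]\sim G[V_j]$ for every $j$.

Suppose this holds for $j-1$. Write $B=V_{j-1}$, $R=R_j$ and $P=\mathrm{pa}_G(R)$. Let $F$ be the wiring of $R$ in $G'$, and let $G_F$ be $G[B]$ together with $F$. By Lemma 16, $G'[V_j]\sim G_F$. It remains to show that $G_F\sim G_{F_0}$ if and only if $F$ is valid.

Let $A=\mathrm{An}_G(P)$. By (4), the subgraph of $\Gamma_{G_F}(A\cup X)$ induced on $P\cup X$ is $\Lambda_F(X)$. So equivalence implies validity.

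Conversely, let $F$ be valid. For $u\in P$ and $r\in R$, Lemma 14 shows that $ur$ is an edge of $\Lambda_{F_0}(\{r\})=\Lambda_F(\{r\})$. Hence
$$\text{every }u\in P\text{ is a parent, under }F,\text{ of a vertex in }\mathrm{An}_F(r)\cap R.\tag{5}$$

Let $W\subseteq V_j$ and $X=W\cap R$. If $X$ is empty, then $\Gamma_{G_F}(W)$ does not depend on $F$. Otherwise (5) shows that $U=(W\cap B)\cup P$ in (4), for both $F$ and $F_0$. The vertices of $Y\setminus X$ lie outside $W$ and touch only edges of $M_F(Y)$. Moreover $E_P\subseteq\Gamma_{G[B]}(U)$. So (4) becomes
$$\Gamma_{G_F}(W)=\big(\Lambda_F(X)\cup\Gamma_{G[B]}(U)\big)\langle W\rangle,$$
and the right side is the same for $F$ and $F_0$. ∎

In Example 6 the domains are $\{a\}$, $\{b\}$ and $\{x,y,z\}$. Two valid wirings of the last are acyclic. Seven have $x\rightleftarrows y$, a common child of $a$ and $b$, and $z$ as a sink. In the other ten the domain is strongly connected, and one of $x,y$ has the family $\{a,b,x,y\}$.

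We use the counting version of Courcelle's theorem. For a fixed formula $\varphi(F)$ of monadic second-order logic, the sets $F$ satisfying $\varphi$ in a relational structure of treewidth $k$ can be counted in time $\psi(k)\,n^{O(1)}$, for a computable $\psi$ (Arnborg et al., 1991; Courcelle et al., 2001).

*Proof of Theorem 2 (counting).* Compute the domains and their sets $E_P$. Taking $X=R$ in Definition 17 shows that a valid wiring uses only pairs adjacent in $M_G(R)$.

Form a structure whose elements are the vertices of $R\cup P$ and these candidate directed edges. Its relations record heads, tails, $R$, $F_0$ and $E_P$. By Lemma 14, its treewidth is at most $\max(\mathrm{fw}(G),2)$.

Reachability along a definable relation is expressible in monadic second-order logic. Hence so are membership in $\mathrm{An}_F(X)$ and adjacency in $\Lambda_F(X)$. Quantifying over $X$ gives one fixed formula expressing validity. Count its solutions in each domain and multiply, using Theorem 18. ∎

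## 6. Uniform Sampling of Markov Equivalent Digraphs

*Proof of Theorem 1 (sampling).* We first draw a layout of a branch $C$ with probability proportional to its weight. Let $S=N(C)$ and $t=p+|S|$.

For disjoint $I,J\subseteq C$, consider the layouts whose first block contains $I$ and avoids $J$. Identity (3) holds for each layout separately. Their total weight is therefore given by (1), restricted to $X\supseteq I$, with the factor $f$ replaced by
$$\sum_{j\ge\max(1,|I|)}\binom{|X\setminus(S\cup I\cup J)|}{j-|I|}\,w(j,t)\,f(t+j,|X\setminus S|-j).$$
All required values $g(C')$ were stored during counting.

We can thus decide, vertex by vertex and with the exact conditional probabilities, which vertices belong to the first block $B$. Given $B$, the clique $S\cup B$ is initial. By the argument for (2), the layouts of the components of $C\setminus B$ are independent, and we draw them recursively.

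Finally, we make the choices in the proof of Lemma 9 uniformly, using rejection. A random digraph on $j$ vertices is strongly connected with positive probability. Considering paths of length two shows that this probability is at least $1-j^2(3/4)^{j-2}$. So the expected number of trials is bounded by a constant. ∎

*Proof of Theorem 2 (sampling).* Add two unary relations that mark candidate edges as required or forbidden. The valid wirings respecting them can be counted as before. Decide the candidate edges one at a time with the resulting conditional probabilities. ∎

## 7. Complexity of Counting in the General Case

### 7.1 Exact Counting

*Proof of Theorem 3 (#P-completeness).* Membership in #P follows from the equivalence test of Richardson (1996b).

For a graph $\Omega$ on vertices $u_1,\dots,u_m$, let $\mathrm{WR}(\Omega)$ count the labellings by $\{x\}$, $\{y\}$, $\{x,y\}$ in which adjacent vertices get intersecting labels. These are the homomorphisms to the three-vertex path with all loops. Counting them is #P-complete (Dyer and Greenhill, 2000).

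Build a DAG $D$ with sources $u_1,\dots,u_m,s,s'$. Give each nonadjacent pair $u_i,u_j$ a new common child. Let $z$ have all these children and $s,s'$ as parents. Put $P=\{u_1,\dots,u_m,z\}$, and add $x,y$ with $\mathrm{pa}(x)=P$ and $\mathrm{pa}(y)=P\cup\{x\}$.

The only attachment is that of $y$ to $x$. By Lemma 15, each singleton domain has one valid wiring. For the domain $\{x,y\}$, all graphs $\Lambda_{F_0}(X)$ are complete, and $E_P$ consists of the non-edges of $\Omega$.

In a valid wiring, $x$ and $y$ are therefore adjacent. If there is only one edge between them, both need all of $P$ as parents, which gives two DAGs. If $x\rightleftarrows y$, label each vertex of $P$ by its set of children in $\{x,y\}$. The wiring is valid exactly when labels intersect along all edges of $\Omega$ and all pairs $zu_i$. Distinguishing the three labels of $z$ gives
$$|[D]_d|=2+\mathrm{WR}(\Omega)+2^{m+1}.\qquad∎$$

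### 7.2 Approximate Counting and Sampling

Both reductions use the following sufficient condition for equivalence.

**Lemma 19.** *Call $G$ closed if, for every strong component $S$, the set $\mathrm{pa}(S)$ is a clique of $M_G(\mathrm{An}(\mathrm{pa}(S)))$. Closed digraphs with the same moral graph have the same d-separations.*

AMOs and strongly connected digraphs are closed.

A *reservoir* in a moral graph is a set $Q$ of vertices whose closed neighborhoods all equal one clique $L$. Every family is a clique of the moral graph, so a family that meets $Q$ lies in $L$. There are thus at most $2^{|Q|(|L|-1)}$ choices of parent sets for the vertices of $Q$. Let $Z$ denote the product of these numbers over all reservoirs of a construction.

A choice is *good* if $Q$ is strongly connected and any two vertices of $L$ have a common child in $Q$. A random choice fails with probability at most $2|L|^2(3/4)^{|Q|-2}$. So at least half of all choices are good when $|Q|\ge100$ and $|L|\le2|Q|$, as will be the case below.

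*Proof of Theorem 3(a).* Take a Set Cover instance $A_1,\dots,A_N$ with union $A\neq\emptyset$ and optimum $\tau$. Let $Y$ be a set of $N+1$ new vertices. Put $K=A\cup Y$ and $k=|K|$, and let $q$ be a large fixed power of $k$.

Make $K$ a clique and add the following reservoirs:

- $Q_A$, of size $(N+1)q$, joined to $A$;
- $Q_Y$, of size $(N+1)q$, joined to $Y$;
- $Q_i$ for each $i$, of size $Nq$, joined to $A_i\cup Y$.

The resulting graph $H$ is chordal. The input $D$ is any AMO of $H$. Put $Z^*=Z\cdot2^{(N+1)qk}$.

*Upper bound.* In a member $G'$ of $[D]_d$, each vertex of $K$ has parents in at most one reservoir. Assign it cost $0$ if that reservoir is $Q_A$ or $Q_Y$, cost $1$ if it is some $Q_i$, and cost $N+1$ if there is none.

For each of these $N+2$ options, a vertex of cost $\gamma$ has at most $2^{k+(N+1)q-q\gamma}$ parent sets. So at most $Z^*2^{2k^2-qt}$ members have total cost at least $t$.

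We claim that the total cost is always at least $\tau$. We may assume that no vertex has cost $N+1$. Let $a\in A$ and $y\in Y$. They are adjacent in $D$, and hence in $\Gamma_{G'}(W)$ for $W=\mathrm{An}_{G'}(\{a,y\})$. So both lie in the family of some $v\in W$.

If $v\in K$, then $v$ has a parent in some $Q_i$ with $a\in A_i$. Otherwise $v$ lies in such a $Q_i$, and its directed path to $\{a,y\}$ contains an edge from $Q_i$ to $K$. Hence the reservoirs used by the vertices of cost $1$ form a cover, which proves the claim.

*Lower bound.* Let $I$ be an optimal cover and choose distinct $y_i\in Y$ for $i\in I$. Make good choices in all reservoirs. As parents, give each $y_i$ a nonempty subset of $Q_i$, each other vertex of $Y$ a nonempty subset of $Q_Y$, and each vertex of $A$ a nonempty subset of $Q_A$.

The moral graph is $H$, and the strong components are:

- $A\cup Q_A$, with no parents;
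- $Y\cup Q_Y\cup\bigcup_{i\in I}Q_i$, with parent set $A$;
- each $Q_i$ with $i\notin I$, with parent set $A_i\cup Y$.

Any two vertices of $A$ have a common child in the first component. Since $I$ is a cover, any two vertices of $K$ have a common child in the first two, which lie in $\mathrm{An}(Y)$. So the digraph is closed, and it lies in $[D]_d$ by Lemma 19. This gives at least $Z^*2^{-2k-q\tau}$ members.

Together, the bounds show that $\log_2|[D]_d|$ is within $2k^2$ of $\log_2Z^*-q\tau$. As $n\le2k^2q$, we can choose $q$ so that $n^{1-\varepsilon}+2k^2<q/2$. An approximation then determines $\tau$.

Moreover, all but a fraction $2^{2k^2+2k-q}$ of the members have cost exactly $\tau$ and thus exhibit an optimal cover. A sampler would find one with constant probability. Either algorithm puts NP in BPP, which implies NP = RP. ∎

*Proof of Theorem 3(b).* Vertex Cover is APX-hard on cubic graphs (Alimonti and Kann, 2000). Subdividing an edge twice raises the optimum by exactly one. Hence, for some $\delta>0$, it is NP-hard to approximate the vertex cover number $\tau$ within additive error $\delta m$ on triangle-free graphs with $m$ edges and all degrees two or three.

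For each edge $e$ of such a graph, create vertices $e^0,e^1$. List cyclically as $\pi_1,\dots,\pi_\ell$ all pairs $\{e^\alpha,f^\beta\}$ in which $e\ne f$ share an endpoint. For each $j$, add a vertex $c_j$ and a reservoir $Q_j$ of constant size $q\ge\max(100,1200/\delta)$.

Let $M$ consist of the edges $e^0e^1$ and the cliques
$$L_j=Q_j\cup\pi_j\cup\{c_j,c_{j+1}\}.$$
There are $s\le10m$ vertices outside the reservoirs. Each is joined to at most 8 reservoirs and at most 25 other vertices. So $M$ has bounded degree.

*Lower bound.* Let $I$ be an inclusion-minimal vertex cover. Each $i\in I$ has an edge $e(i)$ covered only by $i$. Make good choices in all reservoirs, and choose the remaining parents as follows:

- The family of $e(i)^0$ consists of both copies of all edges at $i$.
- Every other vertex $e^\alpha$ takes a nonempty subset of a fixed adjacent reservoir.
- The vertex $c_{j+1}$ takes a nonempty subset of $Q_j$.

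The moral graph is $M$. The reservoirs and the vertices $c_j$ form a strongly connected ring. Every $e^\alpha$ has a child in the ring and is reached from it, either directly or through $e^1$. So the digraph is strongly connected.

By Lemma 19, all these digraphs are equivalent. The input $G$ is one of them, built from a greedily computed minimal cover. Using an optimal cover gives $|[G]_d|\ge Z\,2^{q(s-\tau)-2s}$.

*Upper bound.* In a member of $[G]_d$, call a vertex *costly* if its family meets no reservoir. Every edge $e^0e^1$ lies in some family, but in no $L_j$. It therefore lies in the family of a costly vertex.

The edges $e$ served by one family pairwise share an endpoint. By triangle-freeness they have a common endpoint. So $t$ costly vertices yield a vertex cover of size at most $t$. By the degree bounds, at most $Z\,2^{q(s-t)+29s}$ members have $t$ or more costly vertices.

Thus $\log_2|[G]_d|$ is within $290m\le q\delta m/4$ of $\log_2Z+q(s-\tau)$. Since $n=O(m)$, an approximation within $2^{cn}$, for small $c$, determines $\tau$ within $\delta m/2$. Moreover, all but a fraction $2^{310m-q\delta m/2}$ of the members yield a cover of size at most $\tau+\delta m/2$. This rules out a sampler. ∎

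### 7.3 Interventions

For DAGs, counting remains polynomial after arbitrary interventions (Wienöbst et al., 2023). With feedback this fails even under σ-separation. Let $G^I$ be $G$ without the edges into $I$.

**Proposition 20.** *Given $G$ and a family of targets $\mathcal I\ni\emptyset$, consider the number of digraphs $G'$ with $(G')^I\in[G^I]_\sigma$ for all $I\in\mathcal I$. It has no fully polynomial randomized approximation scheme unless NP = RP.*

*Proof.* Let $\Omega$ be a graph on $U$ with at least one edge and with $\nu$ vertex covers. Let $G$ have all edges in both directions on $U$, and $t=|U|^2$ sources that each point to all of $U$. The targets are $\emptyset$ and the sets $V\setminus\{u,v\}$ for the edges $uv$ of $\Omega$.

In any $G'$ counted, the $t$ sources have no parents, by the proof of Lemma 9. The experiment for $uv$ forces each source to have a child in $\{u,v\}$. So its children form a vertex cover. Conversely, if $U$ keeps all its edges, any choice of vertex covers leaves all acyclifications unchanged.

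The count therefore lies between $\nu^t$ and $(2\nu)^t$, so approximating it gives $\nu$ within a constant factor. Taking disjoint copies of $\Omega$ turns this into an approximation scheme for counting independent sets. Such a scheme implies NP = RP (Dyer et al., 2004). ∎

## 8. Conclusion

Acyclicity is not needed to count and sample a Markov equivalence class efficiently. Under σ-separation both tasks are polynomial for every digraph. Under d-separation every class factorizes over domains, which makes sparse inputs with small feedback loops tractable. Large parent sets and large strong components each cause inapproximability.

The function $\psi$ obtained from Courcelle's theorem grows too fast for direct use, and a singly exponential bound remains open. So does the complexity of counting under σ-separation when all interventions have a single target.

## 9. Missing Proofs

### 9.1 Proof of Lemma 10

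Take an arrangement $(B_1,\dots,B_m)$. List $N(C)$ first and then the blocks in order. The earlier neighbors of any vertex of $C$ are pairwise adjacent. So on an induced path whose inner vertices lie in $C$, the latest vertex is an end.

Let $v$ be the first vertex of $B_1$, and let $u\in N(C)$. A shortest $u$–$v$ path with inner vertices in $C$ is induced. Any inner vertex would be later than both ends, so there is none. Hence $Q_1=N(C)$.

For $i>1$, let $u$ be the first vertex of $B_i$. On a shortest $v$–$u$ path in $C$, the latest vertex is $u$. Its neighbor on this path lies in an earlier block, and hence in $Q_i\cap C$. ∎

### 9.2 Proof of Lemma 16

We have $U\subseteq B$ and $\mathrm{An}(W)=Y\cup\mathrm{An}(U)$. The vertices of $B\setminus U$ lie outside $W$ and touch no edge of $M_G(Y)$.

Take a path witnessing an edge of $\Gamma_G(W)$, and cut it at its vertices in $U\cup Y$. Each piece is either an edge of $M_G(Y)$ or a path witnessing an edge of $\Gamma_{G[B]}(U)$. Conversely, each edge of $\Gamma_{G[B]}(U)$ expands into a path with inner vertices in $B\setminus U$. This proves (4).

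A directed path that starts outside $B$ never enters $B$. So $Y$, $U$ and $M_G(Y)$ do not depend on $G[B]$, and the second claim follows. ∎

### 9.3 Proof of Lemma 19

We show that $\Gamma_G(W)=M_G(V)\langle W\rangle$ for closed $G$. Let $A$ be an ancestral set that strictly contains $\mathrm{An}(W)$. Choose a strong component $S\subseteq A\setminus\mathrm{An}(W)$ with no child in $A\setminus S$.

Consider a path in $M_G(A)$ with both ends in $W$. Every maximal stretch of edges from $M_G(S)$ starts and ends in $\mathrm{pa}(S)$. By closedness, it can be replaced by one edge of $M_G(A\setminus S)$. So $M_G(A)\langle W\rangle=M_G(A\setminus S)\langle W\rangle$. Start from $A=V$ and repeat. ∎

### 9.4 Proof of Corollary 5

Let $H$ have $a\ge2$ AMOs. They are connected by reversals of edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{fa}(u)$ (Chickering, 1995). So at least $a-1$ pairs of AMOs differ by one such reversal.

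For each pair, $u$ and $v$ are consecutive in some topological order. Merging them into one block gives a layout of weight at least $3^{|P_H|}$, and different pairs give different layouts. Hence
$$g(V_H)\ge a+(a-1)3^{|P_H|}\ge a\,\big(2+3^{|P_H|}\big)/2.$$
A one-vertex component has $g=1$. Now apply Lemma 9. ∎

### 9.5 Proof of Corollary 7

Let $R$ be the domain of $u$. Draw an arrow $R'\to R''$ between domains if $R'$ meets $\mathrm{pa}(R'')$. This graph is acyclic.

If $v\in R$, put $Y=\{v\}$. Otherwise let $Y$ be the union of the sets $R\cap\mathrm{pa}(R')$, over all domains $R'$ that contain $v$ or have a directed path to the domain of $v$.

By Lemma 15 and (5), in every member of $[G]_d$ the vertex $u$ is an ancestor of $v$ exactly when it reaches $Y$ within $R$. Add this condition to the formula for $R$ in the proof of Theorem 2. ∎
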